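# On the Power of a Few Bits in Federated Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In online sparse linear regression with decentralized data, $M$ clients predict for $T$ rounds with $b$-sparse linear models, and each sees only a few of the $d$ attributes of an instance. Federated learning is known to help in this problem, but the known algorithm uploads statistics of every example and has no formal privacy guarantee. We prove that polylogarithmically many bits per client, over the whole horizon, are enough. The data are arbitrary sequences, fixed in advance and possibly unrelated across clients. For $b\le 2$, our algorithm attains the minimax regret of unrestricted communication, up to logarithmic factors. For larger $b$, it improves on every noncooperative algorithm by a factor of $M^{1/b}$, until it reaches the full-information rate. A variant is $\epsilon$-differentially private for the entire stream of a client, even against the server. It gains as much as $\epsilon^2M$ nonprivate clients would, which is optimal for $b\le2$. We also prove that the decay with $b$ is unavoidable: for $M\le d^{1/4}$ and large $T$, the best possible gain under either constraint is $M^{\Theta(1/b)}$.

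## 1 Introduction

Phones, sensors and clinics often make predictions from data that they are unwilling to share and can afford to measure only in part. Online sparse linear regression with decentralized data (OSLR-DecD) models both restrictions. In round $t\in[T]$, client $j\in[M]$ picks a vector $\mathbf w_t^{(j)}$ from
$$\mathcal W_b=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|_0\le b,\ \|\mathbf w\|_2\le1\}.$$
It reads the attributes of its instance $\mathbf x_t^{(j)}$ that this vector uses, predicts, and receives the label $y_t^{(j)}$. It may then read $b_0$ further attributes. Performance is measured by
$$\mathrm{Reg}(\mathbf w)=\sum_{j=1}^M\sum_{t=1}^T\Big[\big(\langle\mathbf w_t^{(j)},\mathbf x_t^{(j)}\rangle-y_t^{(j)}\big)^2-\big(\langle\mathbf w,\mathbf x_t^{(j)}\rangle-y_t^{(j)}\big)^2\Big],\qquad \mathbf w\in\mathcal W_b .$$

With full information, collaboration does not lower the worst-case regret (Patel et al., 2023). The paper that introduced OSLR-DecD (Anonymous, n.d.) showed that limited observation changes this. Its algorithm, FedAMRO, has regret $\tilde O(M\sqrt T+(d/b_0)\sqrt{MT})$.

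That comparison leaves out two advantages of a noncooperative client: it sends nothing and it reveals nothing. A FedAMRO client sends a $d\times d$ matrix built from each of its examples. This may seem unavoidable. On adversarial data the best model can change at any time, and a model that is best on average need not be best for any one client. We therefore ask: *How much must clients send, and how much must they reveal, to obtain the benefit of federated learning?*

We show that they need to send and reveal very little, and that the sparsity $b$ governs how much of the benefit survives.

### 1.1 Main Results

Let $V=d/b_0$ if $b=1$, and $V=(d/b_0)^2$ if $b\ge2$. The notation $\tilde O$ hides factors polynomial in $b\log(dMT)$.

(1) **Upper bound with few bits.** Our algorithm, FedFlag, exchanges $\tilde O(1)$ bits with each client in total, and satisfies
$$\mathbb E[\mathrm{Reg}(\mathbf w)]=\tilde O\Big(M\sqrt T+\frac{M\sqrt{VT}}{M^{1/\max\{b,2\}}}\Big).$$

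(2) **Upper bound with privacy.** A variant protects the whole stream of each client from the server with $\epsilon$-differential privacy. The same bound holds with $\max\{1,\epsilon^2M\}$ in place of $M$ in the denominator.

(3) **Matching lower bounds for $b\le2$.** The first bound is optimal even among algorithms with unlimited communication. The minimax regret of private algorithms is
$$\tilde\Theta\big(M\sqrt T+\min\{M,\sqrt M/\epsilon\}\sqrt{VT}\big).$$

(4) **Lower bound for large $b$.** For fixed $b$ and $b_0$, $M\le d^{1/4}$ and large $T$, regret $\Omega(M^{1-O(1/b)}d\sqrt T)$ is unavoidable for private algorithms, and for algorithms that upload at most $d^{1/4}$ bits per client. So for large $b$, no such algorithm matches FedAMRO.

Both upper bounds come from a theorem on online model selection with arbitrary bounded losses. That theorem also covers prediction with limited advice.

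### 1.2 Technical Contributions

The first ingredient is a sampling lemma for cumulative losses. A client that may switch twice among $k$ randomly sampled models is *ever* overtaken by only an $\tilde O(1/k)$ fraction of all models. Hence it has very few events to report.

The second is a reporting scheme for heterogeneous data. A model can be slightly better on many clients, or much better on a few. Each client therefore watches a few models closely and many models coarsely, and the sampling lemma keeps its reports sparse at every precision. The server then needs few updates, because each update comes with a gain for the average client.

The third is a lower bound that joins observation and communication constraints. We hide the optimal support in a linear code. A client rarely observes a large part of the hidden codeword, and evidence about small parts cannot be compressed.

## 2 Related Work

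Foster et al. (2016) gave a $\sqrt T$ regret bound for a single client. Cao et al. (2026) prove an upper bound of $\tilde O((d/b_0)\sqrt T)$ and a lower bound of $\Omega(\sqrt{dT/(b(b+b_0))})$. For adversarial decentralized data, Patel et al. (2023) study bandit feedback with intermittent communication. Li et al. (2024) study model selection, and their bound grows by a factor of $\sqrt{T/R}$ when only $R$ communication rounds are allowed. Qiu et al. (2026) obtain near-optimal regret for distributed bandits by gossip. Kanade et al. (2012) and Woodruff & Zhou (2026) trade regret against communication when a single prediction is made per round. None of these works attains the collaborative rate with polylogarithmic communication.

User-level privacy has been studied for sparse regression with i.i.d. samples (Ma et al., 2024). For private federated experts with full information, Gao et al. (2024) show that collaboration gives no speedup against general oblivious adversaries. In our setting feedback is limited, and predictions stay on the client.

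Small pools of experts were developed for memory-bounded learning (Peng & Zhang, 2023; Peng & Rubinstein, 2023). A recent preprint (arXiv:2612.28113) shows that a single learner with full information needs to subscribe to only a few experts. The short list that our server broadcasts is an instance of that phenomenon. Our server, however, never sees the losses, and the losses differ across clients.

Several tools are borrowed. Weight doubling and the leave-one-out sampling argument are due to Clarkson (1995) and Gärtner & Welzl (2001). The private variant uses the tree mechanism (Dwork et al., 2010; Chan et al., 2011). The lower bounds use hidden correlations (Shamir, 2014), private testing (Duchi et al., 2013), one-client hybrids (Braverman et al., 2016), hypercontractivity for short messages (Gavinsky et al., 2007), and linear circuits built from superconcentrators (Valiant, 1976; 1977).

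## 3 Preliminaries and Problem Setting

**Notations.** Let $b'=b+b_0$ and $r=\min\{b,2\}$, so that $V=(d/b_0)^r$. We assume $T\ge2$, $b_0\ge2$ and $b'\le d$. Labels satisfy $|y|\le1$, and any $b$ attributes of an instance have Euclidean norm at most $1$. All data are fixed before the first round.

**Communication.** Between rounds, clients may write to the server and the server may reply. As in distributed monitoring (Cormode et al., 2008), silence is free. Every message carries its round number, and these bits are counted.

**Privacy.** Let $\epsilon\le 1$. An algorithm is *$\epsilon$-private* if the following holds for every client and every behavior of the server and the other clients. Replacing the client's entire data sequence changes the probability of any event concerning the messages, including their timing, by a factor of at most $e^\epsilon$. Predictions are not messages. A noncooperative algorithm is $0$-private.

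**Model selection with probes.** We solve the following more general problem. There are $K$ finite hypothesis classes $\mathcal F_1,\dots,\mathcal F_K$, made disjoint by copying, with $N$ hypotheses in total. Client $j$ has losses $\ell_t^{(j)}(f)\in[0,1]$. In each round it plays a hypothesis $f_t^{(j)}$, sees its loss, and *probes* one class. Using fresh randomness, the probe returns an estimate $\tilde\ell(f)$ for every $f$ in that class, with
$$\mathbb E\tilde\ell(f)=\ell_t^{(j)}(f),\qquad|\tilde\ell(f)|\le v,\qquad\mathbb E\tilde\ell(f)^2\le v ,$$
where $v\ge1$. The comparator may use a different hypothesis of one class on each client:
$$\mathrm{Reg}(\mathcal F_i)=\sum_{j=1}^M\Big[\sum_{t=1}^T\ell_t^{(j)}(f_t^{(j)})-\min_{f\in\mathcal F_i}\sum_{t=1}^T\ell_t^{(j)}(f)\Big].$$

## 4 A Sampling Lemma for Cumulative Losses

Fix a client and a starting round, and count time from that round. Define
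$$Z_i(t)=\min_{f\in\mathcal F_i}\sum_{s\le t}\ell_s(f).$$
The increments of $Z_i$ lie in $[0,1]$. A *route* in a list $P$ of classes follows members of $P$ and switches at most twice. The cheapest route up to time $t$ costs
$$\rho_P(t)=\min_{\substack{i_1,i_2,i_3\in P\\0\le s_1\le s_2\le t}}\Big[Z_{i_1}(s_1)+Z_{i_2}(s_2)-Z_{i_2}(s_1)+Z_{i_3}(t)-Z_{i_3}(s_2)\Big].\tag{1}$$
Class $i$ *violates* $P$ if $Z_i(t)\le\rho_P(t)-1$ at some time within the horizon. Let $\mathrm{Vio}(P)$ be the set of such classes. It shrinks as $P$ grows.

**Lemma 1.** *Let $L\ge2\log_2T+3$ and $k\ge1$ be integers, and let $q$ be a distribution on $[K]$. If $P$ consists of $2L^2k$ independent draws from $q$, then $q(\mathrm{Vio}(P))\le1/k$ with probability at least $1-2^{-L}$.*

For a single time $t$, this is a statement about quantiles. The lemma bounds the union of the violators over all times.

## 5 A Federated Algorithm with Few Messages

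Time is divided into phases. During a phase, each client competes with routes in random lists of classes, and raises a flag when a class that it watches pulls ahead of those routes. The server doubles the weights of classes that collect enough flags, and announces some of them as *scouts* for all clients to try.

For sufficiently large absolute constants $C_0$ and $C_1$, set
$$L=\lceil C_0\log_2(NMT)\rceil,\qquad\gamma=\frac1{40L},\qquad\kappa=2^{24}L,$$
$$\theta_n=(1+\gamma)^nC_1L^5\sqrt{vT},\qquad k_n=(1+\gamma)^{2n},\qquad\pi_n=k_n/K .$$
Let $\bar n$ be the least $n$ with $k_n>K$. Then $\gamma\bar n\le L$. Within a phase, time is counted from its start, and all client procedures begin afresh.

### 5.1 Prediction on Clients

At the start of a phase the server broadcasts a list $Q$. Each client sets up $J=2\bar n+16\kappa$ *tasks*, each of which is a list of classes.

- **Reference lists.** The client draws a sequence of independent uniform classes. For $0\le n\le\bar n$, the list $P_n$ consists of $Q$ and the first $2L^2\lceil k_n\rceil$ draws. Write $\rho_n=\rho_{P_n}$.
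- **Watch sets.** For $1\le n<\bar n$, the set $W_n$ contains each class independently with probability $\pi_n$.
- **Scout slots.** There are $16\kappa$ slots, initially empty. Each announced scout fills one.

In every round the client picks a task uniformly and, unless it is empty, probes a uniform member. For a task $P$, the estimate $\hat\ell_t(f)$ equals $J|P|\tilde\ell(f)$ if this task and the member containing $f$ were picked, and equals zero otherwise. It is unbiased. Its absolute value and its second moment are at most $\nu=J|P|v$.

Each reference list and each filled slot runs a *learner*, namely fixed share (Herbster & Warmuth, 1998) over its hypotheses. The learner starts from the uniform distribution. It multiplies weights by $\exp(-\hat\ell_t(f)/\sqrt{\nu T})$, normalizes, and mixes in the uniform distribution with weight $1/T$.

Every learner proposes a hypothesis drawn from its distribution, and empty slots propose a fixed hypothesis. The client plays the proposal chosen by the bandit algorithm Exp3.S (Auer et al., 2002), tuned for two switches and horizon $T$. The loss of the played hypothesis is used only by Exp3.S.

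### 5.2 Reporting to the Server

Define
$$D_n(i,t)=\max_{0\le s\le t}\big[\rho_n(s)-Z_i(s)\big].$$
For $i\in W_n$, the client computes $\hat D_n(i,t)$ by the same formula. It uses the estimates of task $P_n$ in $\rho_n$ and those of task $W_n$ in $Z_i$, and clips every estimated $Z$ to $[0,T]$. It raises the *flag* $(i,n)$ the first time that $\hat D_n(i,t)\ge\theta_n$. It raises at most $L$ flags for each $n$ in a phase.

In **FedFlag**, the client sends each flag when it is raised. The server's count $c_n(i,t)$ is the number of flags $(i,n)$ received by time $t$. We put $\sigma=0$.

In **private FedFlag**, we put $\sigma=2L^4\bar n/\epsilon$, and the client first announces its watch sets. Whenever a dyadic interval of rounds ends, it sends one number for each $n$ and each $i\in W_n$. This number is the indicator that $(i,n)$ was raised in the interval, plus independent Laplace noise of scale $\sigma$. The server obtains $c_n(i,t)$ by summing over clients and over the dyadic decomposition of $[1,t]$.

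### 5.3 Federated Updating on Server

Let $\hat\phi_n(i,t)$ be $c_n(i,t)/(M\pi_n)$ clipped to $[0,1]$, and put
$$\hat E(i,t)=\sum_{n=1}^{\bar n-1}(\theta_n-\theta_{n-1})\,\hat\phi_n(i,t),\qquad\beta=\theta_0\Big(1+C_1L^3(1+\sigma)\sqrt{K/M}\Big).$$

**Algorithm 1** (FedFlag, server). An *epoch* consists of $L$ phases. The scale $\Delta$ equals $8\beta$ in the first epoch and doubles after each epoch. Each epoch starts with $q$ uniform on $[K]$. A phase runs as follows.

1. Broadcast a list $Q$ of $2L^2\kappa$ independent draws from $q$. For each class, draw $U_i$ uniformly from $[0,1]$ and set its *level* to $a_0(i)=0$.
2. After round $t$, set $a_t(i)=a_{t-1}(i)+\mathbb I\{\hat E(i,t)\ge(a_{t-1}(i)+1)\Delta\}$.
3. Announce $i$ as a scout at the first time $t\ge0$ with $U_i\le\kappa q(i)2^{a_t(i)}$, provided a slot is free.
4. As soon as $\sum_iq(i)2^{a_t(i)}\ge4$, *complete* the phase and replace $q$ by the distribution proportional to $q(i)2^{a_t(i)}$.

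After $L^2$ phases, all communication stops and clients play arbitrarily. With high probability this limit is never reached.

## 6 Main Results

### 6.1 Upper Bound for Model Selection

**Theorem 1.** *In FedFlag, each client sends and receives $O(L^6)$ bits in total. For all loss sequences and all $i\in[K]$,*
$$\mathbb E[\mathrm{Reg}(\mathcal F_i)]=O\big(L^6M\sqrt{vT}+L^9\sqrt{vKMT}\big).$$
*Private FedFlag is $\epsilon$-private and satisfies*
$$\mathbb E[\mathrm{Reg}(\mathcal F_i)]=O\big(L^6M\sqrt{vT}+L^{15}\sqrt{vKMT}/\epsilon\big).$$

So when $M\ge K$, the bound is, up to logarithms, the one that clients would have if they were told the best class in advance.

As an example, take prediction with limited advice (Seldin et al., 2014) with $d$ experts and $b_0$ extra observations per round. Splitting the experts evenly into $K=\min\{d,M\}$ classes gives $v=O(1+d/(Kb_0))$. The regret is then $\tilde O(M\sqrt T+\sqrt{dMT/b_0})$, with $\tilde O(1)$ bits per client.

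### 6.2 Upper Bound for OSLR-DecD

**Theorem 2.** *There is an algorithm for OSLR-DecD that exchanges $O(b^6\log^6(dMT))$ bits with each client and, for all data and all $\mathbf w\in\mathcal W_b$, satisfies*
$$\mathbb E[\mathrm{Reg}(\mathbf w)]=\tilde O\big(M\sqrt T+M\sqrt{VT}\,\bar M^{-1/\max\{b,2\}}\big)$$
*with $\bar M=M$. There is an $\epsilon$-private algorithm satisfying the same bound with $\bar M=\max\{1,\epsilon^2M\}$.*

Table 1: Guarantees for $b\le 2$, up to logarithmic factors.

| Algorithm | Regret per client | Upload per client | Privacy |
|---|---|---|---|
| Noncooperative | $\sqrt{VT}$ | none | perfect |
| FedAMRO | $\sqrt T+(d/b_0)\sqrt{T/M}$ | $d^2T$ numbers | none proved |
| FedFlag | $\sqrt T+\sqrt{VT/M}$ | $\tilde O(1)$ bits | none claimed |
| Private FedFlag | $\sqrt T+\sqrt{VT/(\epsilon^2M)}$ | every round | $\epsilon$ |

### 6.3 Lower Bounds

Below, the regret of an algorithm means the supremum of $\mathbb E[\mathrm{Reg}(\mathbf w)]$ over the data and $\mathbf w$.

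**Theorem 3.** *Let $d\ge2b'$ and $T\ge V$. Every algorithm has regret $\Omega(M\sqrt T+\sqrt{VMT})$. For $0\le\epsilon\le1$, every $\epsilon$-private algorithm has regret*
$$\Omega\big(M\sqrt T+\min\{M,\sqrt M/\epsilon\}\sqrt{VT}\big).$$
*The constants depend only on $b$.*

Hence both parts of Theorem 2 are optimal for $b\le2$, up to logarithms. The case $\epsilon=0$ gives the noncooperative lower bound $\Omega(M\sqrt{VT})$ for every $b$.

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Fix $b\ge c_0$ and $b_0$. Let $d$ be sufficiently large, $M\le d^{1/4}$ and $T\ge d^{3b}$. Suppose that an algorithm is $1$-private, or that each of its clients sends at most $d^{1/4}$ bits. Then its regret is*
$$\Omega\big(M^{1-3c_0/b}\,d\sqrt T\big),$$
*with a constant depending only on $b$ and $b_0$.*

In this range FedAMRO has regret $\tilde O(M^{1/2}d\sqrt T)$, while Theorem 2 gives $\tilde O(M^{1-1/b}d\sqrt T)$. So the exponent $1/b$ has the right order.

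## 7 Conclusion

On arbitrary heterogeneous data, collaboration helps even when each client sends only polylogarithmically many bits, or keeps its whole stream private. For $b\le2$, the bit constraint costs only logarithmic factors, and so does privacy with constant $\epsilon$. For large $b$, either constraint reduces the gain from $\sqrt M$ to $M^{\Theta(1/b)}$ in the range of Theorem 4.

These results are information-theoretic. The constants and the powers of the logarithm are large, and clients enumerate $(dT)^{O(b)}$ hypotheses. The analysis needs the data to be fixed in advance. The two constraints are met by two variants, not by one algorithm. The exact exponent for each $b\ge3$ remains open.

## A Proof of Lemma 1

Call an entry of a list *extreme* if it violates the list formed by the other entries. We first show that any list has at most $L$ extreme entries.

Number the extreme entries $1,\dots,m$ so that their times of violation satisfy $t_1\le\dots\le t_m$. For $l<n$, put $\delta_{l,n}=Z_n(t_l)-Z_l(t_l)$. The route that stays on $n$ shows that $1\le\delta_{l,n}\le T$.

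For $3\le l<n$, consider the route that follows $l-2$ until $t_{l-2}$, then $l-1$ until $t_{l-1}$, and then $n$ until $t_l$. Its cost is $Z_n(t_l)-\delta_{l-2,l-1}-\delta_{l-1,n}$. It avoids entry $l$, so this cost exceeds $Z_l(t_l)$. Therefore
$$\delta_{l,n}\ge\delta_{l-1,n}+\delta_{l-2,l-1}.$$
The numbers $\delta_l=\min_{n>l}\delta_{l,n}$ thus satisfy $\delta_l\ge\delta_{l-1}+\delta_{l-2}$, and grow at least as fast as the Fibonacci numbers. Hence $T\ge\delta_{m-1}\ge2^{(m-3)/2}$, and $m\le L$.

Let $P'$ be a batch of $2Lk$ draws, and append one more draw. By symmetry,
$$\mathbb E\,q(\mathrm{Vio}(P'))=\mathbb P[\text{the last draw is extreme}]\le\frac{L}{2Lk+1}\le\frac1{2k}.$$
By Markov's inequality, $q(\mathrm{Vio}(P'))\le1/k$ with probability at least $1/2$. The list $P$ consists of $L$ independent batches, and a violator of $P$ violates each of them. ∎

## B Technical Lemmas

In Appendices B and C, "with high probability" means with failure probability at most $(NMTL)^{O(1)}2^{-L}$. For large $C_0$, all such events in all phases hold together with probability at least $1-1/T$.

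We use twice that a sum of independent Bernoulli variables with total mean at most $1$ reaches $L$ with probability at most $1/L!\le2^{-L}$. The *loss of a learner* with distributions $p_t$ means $\sum_t\langle p_t,\ell_t\rangle$.

**Lemma 2.** *Consider a task with parameter $\nu$. With high probability, all its clipped estimates of $Z_i(t)$ have error $O(L\sqrt{\nu T})$. Moreover, on every interval, the loss of its learner exceeds that of each of its hypotheses by $O(L\sqrt{\nu T})$ at most.*

*Proof.* Both claims are trivial if $\nu>T$, so let $\nu\le T$. By Freedman's inequality, all partial sums of $\hat\ell_t(f)-\ell_t(f)$ and of $\langle p_t,\hat\ell_t-\ell_t\rangle$ are $O(\sqrt{\nu TL}+\nu L)=O(L\sqrt{\nu T})$ in absolute value, with high probability. This gives the first claim.

Let $\eta=1/\sqrt{\nu T}$, so that $\eta|\hat\ell_t(f)|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
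$$\ln\frac{p_{t+1}(f)}{p_t(f)}\ge\ln(1-1/T)+\eta\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(f)\big)-\eta^2\langle p_t,\hat\ell_t^{\,2}\rangle .$$
The mixing step ensures $\ln(1/p_t(f))=O(L)$. Summing over an interval bounds the estimated regret by $O(L/\eta)+\eta\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle$. The terms of the last sum lie in $[0,\nu^2]$ and have conditional mean at most $\nu$. So the sum is at most $2\nu T+\nu^2L$ with high probability, and the second claim follows. ∎

We also use the guarantee of Exp3.S (Auer et al., 2002, Section 8). With at most $J$ actions and fixed losses in $[0,1]$, its expected regret against any action sequence with at most two switches is $O(\sqrt{JT\ln(JT)})$.

## C Proof of Theorem 1

### C.1 Communication and Privacy

There are at most $L^2$ phases. In each, a FedFlag client sends at most $L\bar n=O(L^3)$ flags and receives $O(L^3)$ class indices. Each item takes $O(L)$ bits.

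For the private variant, fix the client's coins other than the Laplace noise, and fix a transcript. The schedule of the client's messages depends only on its watch sets and on the server's messages. Under any data sequence, at most $L^4\bar n$ of the underlying indicators equal $1$, because a flag lies in at most $L$ dyadic intervals. Two data sequences therefore give indicator vectors at $\ell_1$ distance at most $2L^4\bar n=\epsilon\sigma$. The densities of the transcript differ by a factor of at most $e^\epsilon$, and averaging over the fixed coins preserves this.

### C.2 Analyzing the Estimates on Server

Fix a phase and condition on the past. Concentration bounds are taken over all remaining rounds, as if the phase never ended. Define the *excess* of class $i$ on client $j$, and its average, by
$$E_j(i,t)=\max\Big(\{0\}\cup\{\theta_n:0\le n\le\bar n,\ D_n^{(j)}(i,t)\ge\theta_n\}\Big),\qquad E(i,t)=\frac1M\sum_{j}E_j(i,t).$$
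The excess starts at $0$, is nondecreasing in $t$, and is at most $T$. If $E_j(i,t)>0$, then $i$ violates $Q$ on client $j$.

The lists $P_n$ are nested, so $D_n$ is nonincreasing in $n$. Also $D_n$ grows by at most $1$ per round, and $\theta_n-1\ge\theta_{n-1}$. Hence
$$E_j(i,t)\le(1+\gamma)E_j(i,t-1)+\theta_0 .\tag{2}$$

**Lemma 3.** *With high probability, the following hold for all clients, classes and times.*

*(a) $q(\mathrm{Vio}(Q))\le1/\kappa$ and $E_j(i,t)<\theta_{\bar n}$.*

*(b) On the interval $(s,t]$, the learner of $P_n$ has loss at most $\rho_n(t)-\rho_n(s)+\gamma\theta_n$. The learner of a scout $i$ announced by time $s$ has loss at most $Z_i(t)-Z_i(s)+\gamma\theta_0$.*

*(c) $|\hat E(i,t)-E(i,t)|\le\gamma E(i,t)+\beta$.*

*Proof.* (a) Apply Lemma 1 to $q$ and to the uniform distribution. The latter gives $|\mathrm{Vio}(P_n)|\le K/k_n$, so $P_{\bar n}$ has no violators.

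(b) We have $J=O(L^2)$ and $|P_n|=O(L^3k_n)$, and with high probability $|W_n|=O(Lk_n)$. For the tasks $P_n$ and $W_n$, the error in Lemma 2 is thus $O(L^{7/2}\sqrt{k_nvT})\le\gamma\theta_n/12$. For a scout it is at most $\gamma\theta_0$.

The hypothesis attaining $Z_i(t)$ has loss at most $Z_i(t)-Z_i(s)$ on $(s,t]$. This proves the claim for scouts. Likewise, the route attaining $\rho_n(t)$ costs at least $\rho_n(s)$ up to time $s$, and so at most $\rho_n(t)-\rho_n(s)$ afterwards. Apply Lemma 2 to each of its at most three pieces.

(c) By (1) and the errors above, $|\hat D_n-D_n|\le\gamma\theta_n/2$. So a class flagged at index $n$ violates $P_n$. The expected number of violators in $W_n$ is at most $\pi_nK/k_n=1$. Thus the limit of $L$ flags does not bind, with high probability.

Since $D_n$ is nonincreasing in $n$ and $(1-\gamma/2)\theta_n\ge\theta_{n-1}$, every $i\in W_n$ satisfies
$$\mathbb I\{E_j(i,t)\ge\theta_{n+1}\}\le\mathbb I\{j\text{ has raised }(i,n)\text{ by time }t\}\le\mathbb I\{E_j(i,t)\ge\theta_{n-1}\}.$$
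Let $\phi_n$ be the fraction of clients with $E_j(i,t)\ge\theta_n$. We claim that, with high probability,
$$\phi_{n+1}-\zeta_n\le\hat\phi_n\le\phi_{n-1}+\zeta_n,\qquad\zeta_n=O\big(L^2(1+\sigma)/\sqrt{M\pi_n}\big).$$
This is trivial if $M\pi_n<1$. Otherwise, note that the excesses are independent of the watch sets. Summed over the clients watching $i$, each outer indicator is binomial, and deviates from its mean by $O(L\sqrt{M\pi_n})$. There are $O(LM\pi_n)$ such clients, and each contributes at most $L$ Laplace variables to the count. The total noise is therefore $O(\sigma L^{3/2}\sqrt{M\pi_n})$. This proves the claim.

For $x\in\{0,\theta_0,\dots,\theta_{\bar n-1}\}$, telescoping over $1\le n<\bar n$ gives
$$\sum_n(\theta_n-\theta_{n-1})\mathbb I\{x\ge\theta_{n-1}\}\le(1+\gamma)x,\qquad\sum_n(\theta_n-\theta_{n-1})\mathbb I\{x\ge\theta_{n+1}\}\ge(1-\gamma)x-\theta_0 .$$
Finally, $\theta_n/\sqrt{\pi_n}=\theta_0\sqrt K$ for every $n$. Since $\gamma\bar n\le L$, we get $\sum_n(\theta_n-\theta_{n-1})\zeta_n\le\beta-\theta_0$, and (c) follows. ∎

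From now on, assume the conclusions of Lemma 3. Let $\tau$ be the length of the phase. The weight $\sum_iq(i)2^{a_t(i)}$ at most doubles in a round, so it stays below $8$. An epoch has $L$ phases, so $q(i)\ge K^{-1}8^{1-L}$, and therefore $a_t(i)\le4L$.

**Lemma 4.** *For all $i$ and all $t\le\tau$,*
$$(a_t(i)-\tfrac14)\Delta\le E(i,t)\le(a_t(i)+\tfrac54)\Delta\qquad\text{and}\qquad\gamma E(i,t)\le\Delta/8 .$$

*Proof.* We use induction on $t$, with $\theta_0\le\beta\le\Delta/8$ and $\gamma(4L+\frac32)\le\frac18$. Write $a=a_{t-1}(i)$. By (2), $E(i,t)\le(a+\frac32)\Delta$. Hence $\gamma E(i,t)\le\Delta/8$ and $|\hat E(i,t)-E(i,t)|\le\Delta/4$.

If the level rises, then $E(i,t)\ge(a+\frac34)\Delta$ and both bounds hold. Otherwise $E(i,t)\le(a+\frac54)\Delta$, and the lower bound persists by monotonicity. ∎

### C.3 Analyzing One Phase

Fix the comparator class $i^*$. Let $A_j$ be the least loss in the phase of a sequence of client $j$'s learners with at most two switches. Let $s_i$ be the time at which scout $i$ is announced, and define the *gain*
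$$g_j=\max\Big\{0,\ \max_{\text{scouts }i}\big[(1-4\gamma)E_j(i,\tau)-E_j(i,s_i)\big]\Big\}.$$

**Lemma 5.** $A_j-Z^{(j)}_{i^*}(\tau)\le3E_j(i^*,\tau)+2\theta_0-g_j$.

*Proof.* Let $e=E_j(i^*,\tau)$, and let $n$ be least with $\theta_n>e$. Then $n\le\bar n$, $\theta_n\le(1+\gamma)e+\theta_0$, and
$$\rho_n(\tau)\le Z_{i^*}(\tau)+\theta_n .\tag{3}$$
Following the learner of $P_n$ throughout gives $A_j-Z_{i^*}(\tau)\le(1+\gamma)\theta_n\le2e+2\theta_0$. This settles the case $g_j\le e$.

Otherwise let scout $i$ attain $g_j$. Write $s=s_i$, $e_1=E_j(i,s)$ and $e_2=E_j(i,\tau)=\theta_{n_2}$. Then $e_2>\max\{e,e_1\}$. Let $n_1$ be least with $\theta_{n_1}>e_1$. We have $n,n_1\le n_2$ and
$$\rho_{n_1}(s)-Z_i(s)\le\theta_{n_1}\le e_1+\gamma e_2+\theta_0 .$$
Since $e_2>e_1$, some $t\in(s,\tau]$ has $\rho_{n_2}(t)-Z_i(t)\ge e_2$. Follow the learner of $P_{n_1}$ until $s$, the scout until $t$, and the learner of $P_{n_2}$ afterwards. By Lemma 3(b),
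$$\begin{aligned}A_j&\le\rho_{n_1}(s)+Z_i(t)-Z_i(s)+\rho_{n_2}(\tau)-\rho_{n_2}(t)+3\gamma e_2\\&\le\rho_{n_2}(\tau)+e_1-(1-4\gamma)e_2+\theta_0\\&\le\rho_n(\tau)-g_j+\theta_0 .\end{aligned}$$
Now apply (3). ∎

**Lemma 6.** *With high probability, if the phase is completed then $\frac1M\sum_jg_j\ge16\Delta$.*

*Proof.* Scouts use reserved tasks and do not affect flags. So the levels, the excesses and $\tau$ are independent of $(U_i)$, and we condition on them. Write $a(i)=a_\tau(i)$. The expected number of classes that meet the scout condition is at most $8\kappa$, so with high probability all of them get a slot.

*Case 1: $\sum_{a(i)\ge18}q(i)2^{a(i)}\ge1$.* With probability at least $1-\exp(-2^{-18}\kappa)$, some $i$ with $a(i)\ge18$ has $U_i\le\kappa q(i)2^{a(i)-18}$. This class is announced at level at most $a(i)-18$. By Lemma 4,
$$\frac1M\sum_jg_j\ge(1-4\gamma)E(i,\tau)-E(i,s_i)\ge\Big(18-\frac14-\frac12-\frac54\Big)\Delta=16\Delta .$$

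*Case 2: otherwise.* The total weight is at least $4$, and classes of level at most $1$ contribute at most $2$. So $H=\{i:2\le a(i)<18\}$ has $q(H)\ge2^{-18}$.

Each $i\in H$ has $E(i,\tau)\ge\Delta$. It therefore violates $Q$ on some client, and $q(i)\le1/\kappa$. It is announced at time $0$ with probability exactly $\kappa q(i)$. Since $\kappa q(H)\ge64L$, with high probability at least $32L$ members of $H$ are announced at time $0$.

By Lemma 3(a), on each client the expected number of time-$0$ scouts with positive excess is at most $1$. With high probability this number is at most $L$ on every client. Then
$$\frac1M\sum_jg_j\ge\frac{1-4\gamma}{L}\sum_{i:\,s_i=0}E(i,\tau)\ge32(1-4\gamma)\Delta\ge16\Delta .\qquad∎$$

Combining Lemmas 4, 5 and 6,
$$\frac1M\sum_j\big(A_j-Z^{(j)}_{i^*}(\tau)\big)\le\big(3a_\tau(i^*)+4-16\cdot\mathbb I\{\text{completed}\}\big)\Delta .\tag{4}$$

### C.4 Combining the Phases

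Consider an epoch with $m$ completed phases and at most one unfinished phase. The probability $q(i^*)$ starts at $1/K$, and each normalizer is below $8$. So the final levels of $i^*$ sum to at most $\log_2K+3(m+1)$. The right sides of (4) then sum to at most
$$(3\log_2K+13-3m)\Delta\le(L-3m)\Delta .$$
A completed epoch therefore contributes at most $-2L\Delta$. The next epoch has scale $2\Delta$ and contributes at most $2L\Delta$. If any epoch is completed, the total is thus at most $0$. Otherwise it is at most $8L\beta$.

A completed phase has a class of level at least $2$, which forces $\Delta\le T$ by Lemma 4. Hence there are at most $L(1+\log_2T)+1<L^2$ phases, and the limit on phases is not reached.

Now condition on all randomness except the proposals and the coins of Exp3.S. This fixes the phases and the sequences attaining $A_j$. In each phase, the expected loss of client $j$ is at most $A_j+O(\sqrt{JTL})$. The sum of $Z^{(j)}_{i^*}(\tau)$ over phases is at most the total loss of any $f\in\mathcal F_{i^*}$. The failure events add at most $M$ to the expected regret. Altogether,
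$$\mathbb E[\mathrm{Reg}(\mathcal F_{i^*})]\le8ML\beta+O(ML^{7/2}\sqrt T).$$
Substituting $\sigma=0$ or $\sigma=O(L^6/\epsilon)$ proves Theorem 1. ∎

## D Proof of Theorem 2

Let $p=\min\{d,\lfloor\bar M^{1/b}\rfloor\}$, and split $[d]$ into $p$ groups of size at most $2d/p$. There is one class for each $b$-tuple of groups, so $K=p^b\le\bar M$. Let $G_i$ be the union of the groups in tuple $i$. For each $S\subseteq G_i$ with $|S|\le b$, put into $\mathcal F_i$ a $1/T$-net of the unit ball supported on $S$.

Every $\mathbf w\in\mathcal W_b$ is then matched by some hypothesis up to $4/T$ in each loss, and $L=O(b\log(dMT))$. Dividing the square loss by $4$ places it in $[0,1]$.

To probe class $i$, read a uniform subset of $G_i$ of size $\min\{b_0,|G_i|\}$. Expand $(\langle\mathbf w,\mathbf x\rangle-y)^2/4$ into monomials. Each involves at most $r$ attributes, and their absolute values sum to at most $1$. Each is fully observed with probability at least $1/v$, where
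$$v=1+2\Big(\frac{2bd}{pb_0}\Big)^r .$$
Let $\tilde\ell$ be the sum of the observed monomials, each divided by its probability of being observed. Then $\tilde\ell$ is unbiased, $|\tilde\ell|\le v$ and $\mathbb E|\tilde\ell|\le1$. Hence $\mathbb E\tilde\ell^2\le v$.

If $K=1$, there are no watch sets and FedFlag clients send nothing, so FedFlag itself is private. If $K>1$, then $K\le M$ for the first algorithm and $K\le\epsilon^2M$ for the private one. In all cases Theorem 1 gives regret $\tilde O(M\sqrt{vT})$. Finally, $\sqrt v=O(b+b\sqrt V\,\bar M^{-r/(2b)})$, and $r/(2b)=1/\max\{b,2\}$. ∎

## E Proof of Theorem 3

### E.1 Common Tools for the Lower Bounds

It suffices to bound the expected regret on random data drawn before the first round. All our examples have $y=1$ and $x_m=(1+s_m)/(2\sqrt b)$, with $\mathbf s\in\{\pm1\}^d$. For a $b$-set $A$, let $\mathbf w_A=\mathbf 1_A/\sqrt b$.

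**Lemma 7.** *Let $\mathbf s$ have density $1-\mu\sum_{m<m'}\vartheta_{mm'}s_ms_{m'}$ with respect to the uniform law. Let $\vartheta(A)$ be the sum of $\vartheta$ over pairs in $A$, and let $\Phi^*=(1+1/b)/4$. Then $\mathbf w_A$ has expected loss $\Phi^*-\mu\vartheta(A)/(2b^2)$. No vector in $\mathcal W_b$ supported in $A$ improves on this by more than $O(\mu^2)$, with a constant depending on $b$ and $\max|\vartheta|$.*

*Proof.* With $\mathbf u=\mathbf w/\sqrt b$, the expected loss is
$$\Phi(\mathbf u)-\frac\mu2\sum_{m<m'}\vartheta_{mm'}u_mu_{m'},\qquad\Phi(\mathbf u)=\Big(1-\frac12\sum_mu_m\Big)^2+\frac14\|\mathbf u\|_2^2 .$$
Let $\lambda=\sum_mu_m\le1$. Then $\Phi\ge(1-\lambda/2)^2+\lambda^2/(4b)$, which is nonincreasing for $\lambda\le1$. So $\mathbf u^*=\mathbf 1_A/b$ minimizes $\Phi$ over the feasible set, with value $\Phi^*$. Strong convexity gives $\Phi(\mathbf u)\ge\Phi^*+\frac14\|\mathbf u-\mathbf u^*\|_2^2$, and the remaining term is $O(\mu)$-Lipschitz. ∎

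Fix a client $j_0$ and a round. Let $A$ be the support played there, padded to size $b$ by a fixed rule. Let $\Pi$ consist of all messages, any public coins, and $A$.

When the clients' data are independent, the density of $\Pi$ is a product in which each client's data law enters only its own factor. This is the rectangle property of protocols. Let $\mathbb P_0$ be a reference law. Let $\mathbb P$ change the data laws of all clients, and let $\mathbb P^j$ make that change for client $j$ only. Then, on $\Pi$,
$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_{j=1}^M\frac{d\mathbb P^j}{d\mathbb P_0}.\tag{5}$$

### E.2 The Three Bounds

Choose a uniform set $I$ of $r$ attributes. A given $b'$-set contains $I$ with probability at most $1/V_0$, where $V_0=(d/b')^r\ge2$. Note that $V_0\le V$, and $V_0=\Omega(V)$ for fixed $b$.

Under $\mathbb P_0$, all vectors $\mathbf s$ are uniform. In the hard instance, each client is *special* independently with probability $\alpha$. A special client draws $\mathbf s$ independently in each round, with density $1+\mu s_m$ if $I=\{m\}$ and $1-\mu s_ms_{m'}$ if $I=\{m,m'\}$. Other clients draw it uniformly. The comparator is $\mathbf w_S$ for a $b$-set $S\supseteq I$.

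By Lemma 7, or by direct computation if $b=1$, an ordinary client has nonnegative expected regret. A special client has expected regret at least $\mu/(2b^2)$ in a round with $I\not\subseteq A$, and at least $-O(\mu^2)$ in any round.

Under $\mathbb P_0$, the event $I\subseteq A$ has probability at most $1/2$. Let $\mathbb P$ be the hard law given $I$ and given that $j_0$ is special. Suppose that $\mathrm{KL}(\mathbb P_0\|\mathbb P)$ on $\Pi$ is at most $1/8$ on average over $I$. By Pinsker's inequality, $I\not\subseteq A$ then has probability at least $1/4$. If this holds for all clients and rounds and $\mu$ is small, the regret is $\Omega(\alpha\mu MT)$.

We check the condition for three choices, with $c>0$ a small constant. By the chain rule, a client's observations in a round add at most $\mu^2$ to the divergence if they include all of $I$, and nothing otherwise.

1. Take $\alpha=1$ and $\mu=c\sqrt{V_0/(MT)}$. The average divergence is at most $\mu^2MT/V_0=c^2$. The regret is $\Omega(\sqrt{VMT})$.

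2. Take $\alpha=1$ and $\mu=c/\sqrt T$, and give all clients the same examples, under both laws. The divergence is at most $T\mu^2=c^2$. The regret is $\Omega(M\sqrt T)$.

3. For an $\epsilon$-private algorithm, take $\mu=c\sqrt{V_0/T}$ and $\alpha=\min\{1,1/(8\epsilon\sqrt M)\}$. By (5), the divergence equals $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P^j)$. The term of $j_0$ averages at most $\mu^2T/V_0=c^2$. For $j\ne j_0$, privacy gives $d\mathbb P^j/d\mathbb P_0=1+\xi$ with $|\xi|\le2\alpha\epsilon\le1/4$ and $\mathbb E_0\xi=0$. Since $-\ln(1+\xi)\le-\xi+\xi^2$, these terms sum to at most $4M\alpha^2\epsilon^2\le1/16$. The regret is $\Omega(\alpha M\sqrt{VT})$. ∎

## F Proof of Theorem 4

Apart from that of Section E.1, the notation here is local. Constants other than $c_0$ may depend on $b$ and $b_0$. Let $q$ be the largest prime with $bq^3\le d$. For a small constant $c>0$, set
$$k=\lfloor b/c_0\rfloor,\quad h=5k,\quad n=q^6=\Theta(d^2),\quad\alpha=n^{-1/4},\quad\delta=cM^{-1/k},\quad\mu=\delta^{3/2}\sqrt{n/T}.$$

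### F.1 A Code Made of Supports

By Valiant (1976), there is an acyclic graph with $6h$ inputs, $6h$ outputs and $O(h)$ edges, in which any equal numbers of inputs and outputs are joined by vertex-disjoint paths. By inserting binary trees, we may assume in-degree at most $2$.

Keep $6k$ inputs free and set the others to zero. Put weights from $\mathbb F_q$ on the edges, and let each non-input vertex compute the weighted sum of its predecessors. For any $6k$ outputs, the determinant of the map from the free inputs to these outputs is a polynomial in the weights. It is nonzero, as we see by putting weight $1$ on disjoint paths and $0$ elsewhere. For large $q$, we can therefore fix weights that make all these determinants nonzero.

Arrange the attributes in groups of size at most $q^3$, as follows.

- Each vertex has a group. Its attributes are the assignments to the vertex and its predecessors that obey the vertex's equation.
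- The outputs are split into $2h$ triples. Each triple has a group, with one attribute for each of its $q^3$ assignments.

This gives at most $c_0k$ groups, which defines the absolute constant $c_0\ge10$. Add singleton groups until there are $b$ groups. Two attributes *conflict* if they lie in the same group, if they give different values to some vertex, or if one of them lies in no group. A *codeword* is a conflict-free $b$-set. The codewords correspond to the $n^k$ values of the free inputs.

Pair the $2h$ output groups into $h$ *positions*. A *cell* of a position is a pair of attributes, one from each of its two groups. Each position has $n$ cells, and a codeword $S$ contains one cell $e_g(S)$ at each position $g$. By the choice of weights, any $k$ cells of a uniform codeword are independent and uniform, and they determine the codeword.

### F.2 The Hard Instance

Each client has a table $z$ with one bit per cell. Under $\mathbb P_0$, all bits of all clients are independent Bernoulli$(\alpha)$. Under $\mathbb P_S$, the cells of the codeword $S$ are set to $1$ in every table. The hard instance is $\mathbb P_S$ for a uniform $S$.

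A client draws its examples independently from the law in Lemma 7. Here $\vartheta$ equals $z_e$ on a cell $e$, equals $-b^2$ on a conflicting pair, and is zero elsewhere. The density is positive because $T\ge d^{3b}$.

Under $\mathbb P_S$ we have $\vartheta(S)=h$, which is the largest possible value. A set with a conflict has $\vartheta\le0$. Another codeword shares fewer than $k$ cells with $S$. So on a given client, all other codewords have $\vartheta\le h-1$, except with probability at most $n^k\alpha^{h-k+1}=n^{-1/4}$.

We will prove that, for every client $j_0$ and every round, the laws of $\Pi$ satisfy
$$\mathbb E_S\,\mathrm{TV}(\mathbb P_0,\mathbb P_S)\le1/4 .\tag{6}$$
Then $A=S$ with probability at most $1/4+n^{-k}$. By Lemma 7, the regret against $\mathbf w_S$ is
$$\Omega(\mu MT)=\Omega\big(M^{1-3/(2k)}d\sqrt T\big).$$
This proves the theorem, since $k\ge b/(2c_0)$.

For $r_j\ge0$ we have $(1-\prod_jr_j)_+\le\sum_j(1-r_j)_+$. So (5) gives $\mathrm{TV}(\mathbb P_0,\mathbb P_S)\le\sum_j\mathrm{TV}(\mathbb P_0,\mathbb P_S^j)$.

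Fix a client $j$ with table $z$. For $I\subseteq[h]$, put $\xi_I=\prod_{g\in I}(z_{e_g(S)}/\alpha-1)$. The likelihood ratio of the table is $\sum_I\xi_I$. Therefore
$$\mathbb E_S\,\mathrm{TV}(\mathbb P_0,\mathbb P_S^j)\le\sum_{I\ne\emptyset}\Gamma_I,\qquad\Gamma_I=\mathbb E_S\mathbb E_0\big|\mathbb E_0[\xi_I\mid\Pi]\big|.\tag{7}$$

### F.3 Small Sets Cannot Be Communicated

Let $1\le|I|<k$. Let $O$ consist of all tables, data and coins that do not belong to client $j$. Conditioning on $O$ as well can only increase $\Gamma_I$. Let $f$ be the density of $z$ given $(\Pi,O)$, relative to its prior, and let $p=2d^{1/4}$. We claim that $\mathbb E_0\|f\|_\infty\le2^p$.

Under the bit constraint, $\Pi$ takes at most $2^{d^{1/4}+1}d^b\le 2^p$ values given $O$, and $f\le1/\mathbb P_0(\Pi\mid O)$. Under privacy, the density given $O$ and the messages is at most $e$, and $A$ takes at most $d^b$ values. The claim follows in both cases.

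We use hypercontractivity (O'Donnell, 2014, Chapter 10). If $\alpha\le1/2$ and $p\ge2$, a polynomial $a$ of degree $l$ in independent Bernoulli$(\alpha)$ variables satisfies $\|a\|_p\le(p/\alpha)^{l/2}\|a\|_2$.

As $S$ varies, $\xi_I$ is uniform over $n^{|I|}$ orthogonal polynomials of degree $|I|$, each of squared norm at most $\alpha^{-|I|}$. Let $a$ be the projection of $f$ on their span, normalized so that $\|a\|_2=1$. By Hölder's inequality and $\|f\|_1=1$,
$$\big(\mathbb E_S\langle f,\xi_I\rangle^2\big)^{1/2}\le(\alpha n)^{-|I|/2}\langle f,a\rangle\le\|f\|_\infty^{1/p}\Big(\frac{p}{\alpha^2n}\Big)^{|I|/2}.$$
Jensen's inequality gives $\mathbb E_0\|f\|_\infty^{1/p}\le2$, and $\alpha^2n=\Theta(d)$. Hence
$$\Gamma_I=O(d^{-3/8}).\tag{8}$$

### F.4 Large Sets Are Rarely Observed

**Lemma 8.** *Under $\mathbb P_0$, the law of $(z,\Pi)$ is within total variation $n^{-h}$ of one in which $\Pi$ is output by a randomized algorithm that reads $O(\delta n)$ bits of $z$, of which $O(\delta\alpha n)$ are ones.*

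*Proof.* The algorithm simulates the whole protocol, and needs $z$ only for the observations of client $j$. Suppose this client has read a set $B$ of attributes in the current round and asks for attribute $m$. The conditional mean of $s_m$ is
$$-\mu\sum_{m'\in B}\vartheta_{mm'}s_{m'}+O(\mu^2).$$
Dropping the error terms costs $O(T\mu^4)=O(n^2/T)$ in KL divergence. This is at most $n^{-h}/2$ in total variation, since $h\le b/2$ and $T\ge d^{3b}$.

The remaining mean is produced as follows. Pick each $m'\in B$ with probability $1/b'$, and return a uniform sign if none is picked. Otherwise return $s_{m'}$ times a $\pm1$ coin of mean $-b'\mu\vartheta_{mm'}$. Only the coins of cells depend on $z$, and there are at most $b'T$ tosses in total.

We simulate the coin of a cell $e$ lazily. Let $\nu_0(\omega)$ and $\nu_1(\omega)$ be the probabilities of a toss history $\omega$ under the two values of $z_e$, and let $\nu=\min\{\nu_0,\nu_1\}$.

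- While $z_e$ is unread, output the sign $x$ with probability $\nu(\omega x)/\nu(\omega)$, and read $z_e$ with the remaining probability.
- Once $z_e$ is read, output $x$ with probability proportional to $\nu_{z_e}(\omega x)-\nu(\omega x)$.

By induction, history $\omega$ has probability $\nu_{z_e}(\omega)$, and occurs with $z_e$ unread with probability $\nu(\omega)$. So the simulation is exact. The bit is read within $t$ tosses with probability equal to the total variation distance between the two laws of $t$ tosses, which is at most $b'\mu\sqrt t$.

Let $t_0=T/(\delta n)$. At most $b'\delta n$ cells are tossed more than $t_0$ times. Independently across cells, a bit would be read within $t_0$ tosses with probability at most $b'\delta$. Each bit that is read is a fresh Bernoulli$(\alpha)$ variable. By Chernoff bounds, both limits in the lemma hold except with probability $e^{-\Omega(\delta\alpha n)}\le n^{-h}/2$. The algorithm stops if it reaches either limit. ∎

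Now let $|I|\ge k$. We have $|\xi_I|\le n^{h/4}$ and $\mathbb E_0|\mathbb E_0[\xi_I\mid\Pi]|=\sup_{|\psi|\le1}\mathbb E_0[\xi_I\psi(\Pi)]$. So passing to the algorithm of Lemma 8 changes $\Gamma_I$ by at most $2n^{-3h/4}$.

Let $\mathcal B_S$ be the event that this algorithm reads at least $k$ cells of $S$. Given its run, the unread bits keep their prior law. Hence $\xi_I$ has conditional mean zero outside $\mathcal B_S$. For $I'\subseteq[h]$, let $\mathbb P_{S,I'}$ set to $1$ only the cells of $S$ at positions in $I'$. Since $|z_e/\alpha-1|\le1+z_e/\alpha$,
$$\mathbb E_0\big|\mathbb E_0[\xi_I\mid\Pi]\big|\le\mathbb E_0\big[|\xi_I|\,\mathbb I_{\mathcal B_S}\big]\le\sum_{I'\subseteq I}\mathbb P_{S,I'}(\mathcal B_S).$$

Split $\mathcal B_S$ according to the set $H$ of positions of the first $k$ cells of $S$ that are read, and let $l=|H\cap I'|$. Just after the $k$-th of these reads, the likelihood ratio of $\mathbb P_{S,I'}$ to $\mathbb P_0$ is $\alpha^{-l}$ if the cells in $H\cap I'$ are all ones, and zero otherwise. This part of $\mathcal B_S$ therefore has probability at most
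$$\alpha^{-l}\,\mathbb P_0\big[\text{the cells of $S$ in $H$ are read, and those in $H\cap I'$ are ones}\big].$$
Under $\mathbb P_0$ the run does not depend on $S$, and the $k$ cells in $H$ are independent and uniform. By the limits in Lemma 8, the average over $S$ is $\alpha^{-l}\cdot O\big((\delta\alpha)^l\delta^{k-l}\big)=O(\delta^k)$. Hence
$$\Gamma_I=O(\delta^k+n^{-3h/4}).\tag{9}$$

By (7), (8) and (9), the left side of (6) is $O(M\delta^k+Md^{-3/8})=O(c^k+d^{-1/8})$. This is at most $1/4$ for small $c$ and large $d$. ∎
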